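\documentclass{amsart}

\usepackage{amssymb,amsthm,amsmath,a4wide}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pset}{\mathcal{P}}
\newcommand{\Tset}{\mathcal{T}}
\newcommand{\Nset}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{A Limit Law for the Star Discrepancy of Jittered Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Pset$ consist of independent uniform points, one from each of the $N=m^d$ cubes of the regular grid in $[0,1]^d$. We prove that for fixed $d\geq 2$ and $m\to\infty$ the star discrepancy of $\Pset$, centered and scaled, converges in distribution and with all moments. The limit $\Lambda_d$ is an explicit functional of Poisson processes with Brownian marks, and it is not a Gumbel variable. In particular,
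$$ \EE D_N^*(\Pset)=\frac{\sqrt{d/2}}{N^{\frac12+\frac1{2d}}}\left(\log N-d\log\log N+d\log\frac{d}{d-1}+\EE\Lambda_d+o(1)\right)^{\frac12}.$$
We also obtain bounds that are uniform in the dimension. If $d\geq2$, $m/d$ exceeds an absolute constant and $we^w=m/(d-1)$, then $N^{\frac12+\frac1{2d}}D_N^*(\Pset)$ has mean between $d\sqrt{(w+1/2)/2}$ and $d\sqrt{(w+2)/2}$, and variance $O(d/w)$. Earlier results of Pausinger \& Steinerberger and of Doerr determine the mean up to a constant factor.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Introduction.} The star discrepancy of a set $\Pset$ of $N$ points in $[0,1]^d$ is
$$ D_N^*(\Pset)=\sup_{\bx\in[0,1]^d}\left|\frac{\#(\Pset\cap[0,\bx])}{N}-|[0,\bx]|\right|.$$
In this paper $N=m^d$ and $\Pset$ is a \textit{jittered sample}: the unit cube is cut into cubes of side $1/m$, and each of them receives one uniformly distributed point, independently of the others. Only cubes that are cut by the boundary of $[0,\bx]$ create an error. Beck \cite{beck} used this to obtain the upper bound $C_d\sqrt{\log N}\,N^{-\frac12-\frac1{2d}}$. The main theorem of Pausinger \& Steinerberger \cite{ps} states that, for $N$ large in terms of $d$,
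\begin{equation}\label{eq:ps}
\frac1{10}\frac{d}{N^{\frac12+\frac1{2d}}}\leq \EE D_N^*(\Pset)\leq\frac{\sqrt{d\log N}}{N^{\frac12+\frac1{2d}}}.
\end{equation}
Their first open question asks for the precise asymptotic behavior of the discrepancy. We answer it in every fixed dimension $d\geq2$ by finding the limiting distribution.

\subsection{Main result.} The natural parameter is the positive solution $w$ of
$$ we^w=\frac{m}{d-1},\qquad\mbox{so that}\qquad w=\log\frac{m}{d-1}-\log\log\frac m{d-1}+o(1)\quad\mbox{as}\quad \frac md\to\infty.$$
We normalize the discrepancy by setting
$$ V_N=\sqrt{8w}\left(N^{\frac12+\frac1{2d}}D_N^*(\Pset)-d\sqrt{w/2}\right).$$
To describe the limit, let $\Pi_1,\dots,\Pi_d$ be independent Poisson processes on $(0,\infty)\times\RR$ with intensity $ds\,e^{-\xi}d\xi$. To every point $p=(s_p,\xi_p)\in\Pi_i$ we attach standard Brownian motions $B_{p,j}$, $j\neq i$, all of them independent. With $\sigma^2=2/(d-1)$, put
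\begin{equation}\label{eq:M}
M_d=\sup_{p_1\in\Pi_1,\dots,p_d\in\Pi_d}\ \sum_{i=1}^d\Big(\xi_{p_i}+\sum_{j\neq i}\big(\sigma B_{p_i,j}(s_{p_j})-\sigma^2s_{p_j}\big)\Big),
\end{equation}
and let $\Lambda_d$ be the larger of two independent copies of $M_d$.

\begin{thm}\label{main}
Fix $d\geq2$ and let $m\to\infty$. Then $V_N$ converges to $\Lambda_d$ in distribution, and every moment of $V_N$ converges to the corresponding finite moment of $\Lambda_d$. In particular, with $c_d=\EE\Lambda_d/d$,
$$ \EE D_N^*(\Pset)=\frac{d}{N^{\frac12+\frac1{2d}}}\sqrt{\frac{w+c_d+o(1)}{2}}\qquad\mbox{and}\qquad \var D_N^*(\Pset)=\frac{d\,\var\Lambda_d+o(1)}{8N^{1+\frac1d}\log N}.$$
The limit satisfies
$$ \PP(\Lambda_d>z)=(2+o(1))\frac{z^{d-1}e^{-z}}{(d-1)!}\qquad\mbox{as}\quad z\to\infty.$$
\end{thm}

Inserting the expansion of $w$ gives the formula in the abstract. Thus the upper bound in \eqref{eq:ps} is asymptotically too large by exactly a factor $\sqrt2$. The tail shows that $\var\Lambda_d>0$ and that $\Lambda_d$ is not a Gumbel variable of any location or scale.

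\subsection{Relationship with prior results.} The closest result is due to Doerr \cite{doerr}. He closed the gap in \eqref{eq:ps} by showing that for all $m\geq d\geq2$
$$ c\,d\sqrt{1+\log(m/d)}\leq N^{\frac12+\frac1{2d}}\,\EE D_N^*(\Pset)\leq C\,d\sqrt{1+\log(m/d)}$$
with absolute constants $c,C>0$. As $m/d\to\infty$, his lower bound has leading constant $(2e)^{-1/2}$. A preprint of Xu \& Xian \cite{xx} lowers the leading constant of his upper bound from about $61$ to about $43.5$. For fixed $d$, the proof in \cite{ps} gives the upper constant $\sqrt{3/4+1/(4d)}$. Theorem \ref{main} identifies the constant as $2^{-1/2}$ and supplies two further terms together with the fluctuations. Precise results on the mean square $\mathcal L_2$-discrepancy were obtained by Kirk \& Pausinger \cite{kp}, but we know of no earlier limit law for the star discrepancy of a jittered sample.

Several ideas in the proofs are borrowed. The reduction to $d$ slabs, each carrying a Kolmogorov--Smirnov statistic, is from \cite{ps}. Optimizing over many slabs in each direction is the idea behind the lower bound in \cite{doerr}. Poisson processes with Brownian marks arise in the work of Brown \& Resnick \cite{br} and Kabluchko, Schlather \& de Haan \cite{ksh} on maxima of independent Gaussian processes. In \eqref{eq:M}, $d$ such systems interact: the position chosen in one of them is the time at which the marks of the others are read.

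\subsection{Bounds uniform in the dimension.} When $d$ grows with $m$ we do not obtain a limit law, but the centering remains correct and the fluctuations remain small. We write $\gamma=0.577\dots$ for Euler's constant.

\begin{thm}\label{unif}
There is an absolute constant $C$ such that for all $d\geq2$ and $m\geq Cd$
$$ \frac{d}{N^{\frac12+\frac1{2d}}}\sqrt{\frac{w+1/2}{2}}\leq\EE D_N^*(\Pset)\leq\frac{d}{N^{\frac12+\frac1{2d}}}\sqrt{\frac{w+2}{2}}\qquad\mbox{and}\qquad\var D_N^*(\Pset)\leq\frac{Cd}{wN^{1+\frac1d}}.$$
More precisely, as $m/d\to\infty$, uniformly in $d\geq2$,
\begin{equation}\label{eq:window}
\gamma-o(1)\leq\frac{\EE V_N}{d}\leq2\gamma+\frac{\pi}{\sqrt{12d}}+o(1).
\end{equation}
\end{thm}

It follows that $0.57<c_d<1.8$ for every $d\geq2$.

\subsection{Open questions.} We have no closed form for $c_d$, even when $d=2$. Our results also leave the following open.
\begin{quote}
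\textbf{Question.} Does $c_d$ converge as $d\to\infty$? Is $\var\Lambda_d$ of order exactly $d$, and is $\Lambda_d$ asymptotically normal?
\end{quote}

\subsection{Organization of the paper.} Section 2 motivates \eqref{eq:M} in the plane. Section 3 replaces the point set by a Gaussian process and collects facts about maxima of Brownian bridges. Theorem \ref{main} is proved in Sections 4 and 5. Some remarks follow in Section 6, and Theorem \ref{unif} is proved in Section 7.

\section{The picture in two dimensions}

This section is informal and is not used in the proofs. Let $d=2$ and $u=\sqrt{2w}$. The boundary of $[0,\bx]$ cuts one column and one row of the grid. Multiplied by $2/\sqrt m$, the counting error in that column behaves like twice a Brownian bridge in the position of $x_1$ within the column, and like a Brownian motion in the height $x_2$. At full height, its maximum exceeds $u+\xi/u$ with probability about $e^{-w}e^{-\xi}$.

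We would like to combine an exceptional column with an exceptional row, but each choice shortens the other strip. Using a row at height $1-s/w$ changes the contribution of an exceptional column by about $(\sqrt2B(s)-2s)/u$, where $B$ is a Brownian motion. Therefore only the outermost $O(m/w)$ rows and columns compete. The equation $(m/w)e^{-w}=1$ says that the best of them reach the level $u$. On the scale $1/u$ we are led to maximize
$$ \xi_p+\xi_q+\sqrt2B_p(s_q)+\sqrt2B_q(s_p)-2s_p-2s_q$$
over columns $p$ and rows $q$, which gives $M_2$. An excess and a deficit of points are produced by different strips, and this accounts for the two independent copies.

\section{Tools for the general case}

Throughout, $m\geq d\geq2$ and
$$ n=m^{d-1},\qquad u=\sqrt{2w},\qquad h=e^{-w}=\frac{(d-1)w}{m}.$$
The letter $C$ denotes absolute constants, and subscripts indicate any dependence on parameters. Note that $1\leq u\leq C\sqrt{\log m}$. By $G_0,G_1,\dots$ we denote independent standard Gumbel variables: $\PP(G_i\leq z)=\exp(-e^{-z})$, $\EE G_i=\gamma$ and $\var G_i=\pi^2/6$.

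\subsection{Standard inequalities.} We use the following facts about continuous Gaussian processes $X,Y$ on a compact index set; see \cite{at,lt}.
\begin{itemize}
\item \textit{Slepian.} If $X,Y$ are centered with equal variances and $\EE X_sX_t\leq\EE Y_sY_t$ for all $s,t$, then $\sup X$ stochastically dominates $\sup Y$.
\item \textit{Sudakov--Fernique.} If $\EE X_t=\EE Y_t$ and $\var(X_s-X_t)\leq\var(Y_s-Y_t)$ for all $s,t$, then $\EE\sup X\leq\EE\sup Y$.
\item \textit{Borell.} If $\var X_t\leq v$ for all $t$, then $\PP(\sup X>\EE\sup X+z)\leq e^{-z^2/(2v)}$ for $z\geq0$.
\item \textit{Dudley.} If $X$ is centered and $\mathcal C(r)$ is the covering number in the metric $\|X_s-X_t\|_2$, then the expected supremum of $|X_s-X_t|$ over pairs at distance at most $r_0$ is at most $C\int_0^{r_0}\sqrt{\log\mathcal C(r)}\,dr$.
\end{itemize}
We also need L\'evy's inequality \cite{lt}. If $Z$ is a continuous process in a separable Banach space with $Z(0)=0$ and independent symmetric increments, then
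$$\PP\Big(\sup_{y'\leq y}\|Z(y')\|>z\Big)\leq2\,\PP(\|Z(y)\|>z).$$
Finally, Gnewuch \cite{gn} bounded the $\eta$-bracketing number of anchored boxes by $2^{d-1}\frac{d^d}{d!}(\eta^{-1}+1)^d$. Hence, for $0<\eta\leq1$,
\begin{equation}\label{eq:cover}
[0,1]^d\ \mbox{is covered by at most}\ (4e/\eta)^d\ \mbox{sets, within each of which}\ \big|[0,\bx]\triangle[0,\by]\big|\leq\eta.
\end{equation}

\subsection{Decomposition.} We count the grid intervals from the right: $I_k=[1-k/m,1-(k-1)/m]$ for $1\leq k\leq m$. A point $x\in I_k$ is written as $x=1-(k-t)/m$ with $0\leq t\leq1$. In this way $\bx\in[0,1]^d$ has a cube $\bk=(k_1,\dots,k_d)$ and local coordinates $t_1,\dots,t_d$. On a common face of two cubes either representation may be used.

Let $e_x=1_{[0,x]}\in L^2[0,1]$, let $a_x$ be its orthogonal projection onto the functions that are constant on each $I_k$, and put $b_x=2\sqrt m(e_x-a_x)$. Then $\langle a_x,b_{x'}\rangle=0$ and
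\begin{equation}\label{eq:ab}
a_x=(1-t)e_{1-k/m}+te_{1-(k-1)/m},\qquad\langle b_x,b_{x'}\rangle=4(t\wedge t'-tt')1_{\{k=k'\}}\in[0,1].
\end{equation}
Define
$$ f_i(\bx)=a_{x_1}\otimes\dots\otimes a_{x_{i-1}}\otimes e_{x_{i+1}}\otimes\dots\otimes e_{x_d}\in L^2([0,1]^{d-1}),\qquad\rho_i(\bx)=\|f_i(\bx)\|.$$
The function $f_i(\bx)$ is a fixed orthogonal projection of $\bigotimes_{j\neq i}e_{x_j}$, and it is pointwise at least $\bigotimes_{j\neq i}e_{1-k_j/m}$. Therefore
\begin{equation}\label{eq:rho}
1-\sum_{j\neq i}\frac{k_j}{m}\leq\rho_i(\bx)^2\leq\prod_{j\neq i}x_j,\qquad\|f_i(\bx)-f_i(\bx')\|^2\leq\sum_{j\neq i}|x_j-x'_j|.
\end{equation}
By \eqref{eq:ab}, we have $f_i(\bx)=\int1_{[0,\by]}\,\nu_{i,\bx}(d\by)$ for a finitely supported probability measure $\nu_{i,\bx}$ on $\prod_{j\neq i}I_{k_j}$.

For every \textit{slab} $(i,k)$, $1\leq i\leq d$, $1\leq k\leq m$, take an independent copy $Z_{i,k}$ of the continuous centered Gaussian field $Z$ on $[0,1]\times[0,1]^{d-1}$ with
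$$ \EE Z(t,\by)Z(t',\by')=4(t\wedge t'-tt')\prod_j(y_j\wedge y_j').$$
Since $Z$ vanishes for $t\in\{0,1\}$, the formula
\begin{equation}\label{eq:X}
X(\bx)=\sum_{i=1}^d\int Z_{i,k_i}(t_i,\by)\,\nu_{i,\bx}(d\by)
\end{equation}
defines a continuous process on $[0,1]^d$. Its covariance is
\begin{equation}\label{eq:cov}
\EE X(\bx)X(\bx')=\sum_{i=1}^d\langle b_{x_i},b_{x_i'}\rangle\langle f_i(\bx),f_i(\bx')\rangle,
\end{equation}
and in particular $\var X(\bx)\leq d$.

\begin{lem}\label{decomp}
Let $\Delta(\bx)=\#(\Pset\cap[0,\bx])-N|[0,\bx]|$. Then $2\Delta/\sqrt n$ and $X$ have the same covariance. Moreover, for $0<\eta\leq1$,
\begin{equation}\label{eq:mod}
\EE\sup_{|[0,\bx]\triangle[0,\bx']|\leq\eta}|X(\bx)-X(\bx')|\leq C\sqrt{md\eta\log(e/\eta)}.
\end{equation}
\end{lem}

\begin{proof}
Summing over the independent points, we find that the covariance of $\Delta$ is $N$ times the Gram matrix of the functions $\bigotimes_je_{x_j}-\bigotimes_ja_{x_j}$. Telescoping gives
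$$ 2\sqrt m\Big(\bigotimes_je_{x_j}-\bigotimes_ja_{x_j}\Big)=\sum_{i=1}^da_{x_1}\otimes\dots\otimes a_{x_{i-1}}\otimes b_{x_i}\otimes e_{x_{i+1}}\otimes\dots\otimes e_{x_d}.$$
If $i<j$, the $i$-th summand for $\bx$ is orthogonal to the $j$-th summand for $\bx'$, because their $i$-th factors are. As $N=mn$, the first claim follows from \eqref{eq:cov}. The function in parentheses is an orthogonal projection of $1_{[0,\bx]}$, so $\var(X(\bx)-X(\bx'))\leq4m|[0,\bx]\triangle[0,\bx']|$. Dudley's bound and \eqref{eq:cover} now give \eqref{eq:mod}.
\end{proof}

\subsection{An invariance principle.} The Gaussian counterpart of $V_N=2un^{-1/2}\sup|\Delta|-du^2$ is
$$ V=\max(V^+,V^-),\qquad\mbox{where}\qquad V^\pm=\sup_\bx\big(\pm uX(\bx)-du^2\big).$$
We compare the two by interpolating a smoothed maximum, as in Chernozhukov, Chetverikov \& Kato \cite{cck}. To reach low dimensions we use that a box cuts at most $dn$ of the $N$ cubes.

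\begin{lem}\label{inv}
If $\psi\in C^3(\RR)$ and $|\psi'|,|\psi''|,|\psi'''|\leq1$, then
$$ |\EE\psi(V_N)-\EE\psi(V)|\leq Cd^2(\log m)^{3/2}n^{-1/6}.$$
For every fixed integer $q\geq1$ we have $\EE V_N^q-\EE V^q\to0$ as $m\to\infty$, uniformly in $2\leq d\leq m$.
\end{lem}

\begin{proof}
Let $\Gamma\subset[0,1]^d$ be the grid of mesh $1/(dN)$ and $\Tset=\{\pm1\}\times\Gamma$, so that $\log\#\Tset\leq Cd^2\log m$. By monotonicity, restricting to $\Gamma$ changes $\sup|\Delta|$ by at most $1$. Put $\widetilde\Delta=\sqrt nX/2$, with $X$ independent of $\Pset$. By \eqref{eq:mod} with $\eta=1/N$, restricting to $\Gamma$ changes $\sup|\widetilde\Delta|$ by at most $Cd\sqrt{\log m}$ in mean.

We view $\Delta$ as the vector $(\theta\Delta(\bx))_{(\theta,\bx)\in\Tset}$, and likewise $\widetilde\Delta$. Then $\Delta=\sum_Q\Delta_Q$ is a sum of independent centered vectors, one for each cube $Q$. Almost surely $|\Delta_Q|\leq1_{\Tset_Q}$ coordinatewise, where $\Tset_Q$ is the set of $(\theta,\bx)$ with $0<|Q\cap[0,\bx]|<|Q|$. Each element of $\Tset$ lies in at most $dn$ of the sets $\Tset_Q$.

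Let $\beta=n^{-1/3}$ and $\alpha=2un^{-1/2}\leq C\beta$. For $z\in\RR^\Tset$ put
$$ F(z)=\beta^{-1}\log\sum_{\tau\in\Tset}e^{\beta z_\tau},\qquad\Phi(z)=\psi(\alpha F(z)-du^2),\qquad\pi_z(\tau)=e^{\beta(z_\tau-F(z))}.$$
Then $0\leq F(z)-\max z\leq\beta^{-1}\log\#\Tset$. The derivative $D^jF(z)[v_1,\dots,v_j]$ is $\beta^{j-1}$ times the joint cumulant of $v_1,\dots,v_j$ under the probability measure $\pi_z$. Also, $\pi_{z'}\leq e^2\pi_z$ if $\|z-z'\|_\infty\leq1$. For such $z,z'$ and $|v_1|,|v_2|,|v_3|\leq1_{\Tset_Q}$, the chain rule therefore gives
\begin{equation}\label{eq:third}
|D^3\Phi(z')[v_1,v_2,v_3]|\leq C\alpha\beta^2\pi_z(\Tset_Q).
\end{equation}
Let $W_r=\sqrt r\,\Delta+\sqrt{1-r}\,\widetilde\Delta$ and let $\Delta_Q'$ be an independent copy of $\Delta_Q$. By Lemma \ref{decomp} and Gaussian integration by parts,
$$ \frac{d}{dr}\EE\Phi(W_r)=\frac12\sum_Q\EE\Big(r^{-1/2}D\Phi(W_r)[\Delta_Q]-D^2\Phi(W_r)[\Delta'_Q,\Delta'_Q]\Big).$$
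Expand both terms around $W_r-\sqrt r\Delta_Q$, which is independent of $(\Delta_Q,\Delta_Q')$. The term with one derivative has mean zero, and the terms with two derivatives cancel in mean. By \eqref{eq:third}, the remainders add up to at most $C\alpha\beta^2\sum_Q\EE\pi_{W_r}(\Tset_Q)\leq C\alpha\beta^2dn$. Altogether,
$$ |\EE\psi(V_N)-\EE\psi(V)|\leq C\alpha\big(d\sqrt{\log m}+\beta^{-1}d^2\log m+\beta^2dn\big),$$
which is the first claim.

Now let $m$ exceed a suitable absolute constant and put $z_0=d^2(\log m)^2$. Both $V_N$ and $V$ are at least $-du^2\geq-z_0$. Let $z\geq z_0$. Since $\alpha\leq du^2$, Hoeffding's inequality gives
$$\PP(V_N>z)\leq\#\Tset\,e^{-z^2/(2du^2)}\leq e^{-z}.$$
Further, $u\,\EE\sup|X|\leq u\sqrt{2d\log\#\Tset}+C\alpha d\sqrt{\log m}\leq z_0/2$, so Borell's inequality gives $\PP(V>z)\leq e^{-z}$ as well. Take a smooth compactly supported $\chi$ with $\chi=1$ on $[-1,1]$ and apply the first claim to a multiple of $z^q\chi(z/z_0)$. This yields
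$$ |\EE V_N^q-\EE V^q|\leq C_qz_0^q\big(d^2(\log m)^{3/2}m^{-(d-1)/6}+e^{-z_0}\big),$$
and the right-hand side tends to $0$ uniformly in $d\geq2$.
\end{proof}

\subsection{Maxima of Brownian bridges.} Let $\zeta$ be twice a standard Brownian bridge, and put $\xi^\pm=u(\max(\pm\zeta)-u)\geq-u^2$. The classical laws of the one-sided and two-sided maximum of a bridge \cite{bill} give, for $z\geq-u^2$,
\begin{equation}\label{eq:xi}
\PP(\xi^\pm>z)=h\exp\Big(-z-\frac{z^2}{4w}\Big),\qquad\PP(\xi^+>z,\ \xi^->z)\leq2\,\PP(\xi^+>z)^4.
\end{equation}
In particular, $\PP(\xi^\pm>z)\leq he^{-z}$ for all real $z$.

Let $(\xi_k^+,\xi_k^-)$, $k\geq1$, be independent copies of this pair and let $B$ be an independent Brownian motion. For $S\geq1$ and $w\geq16$ put $\eps=w^{-1/4}$, $\phi(z)=\max(z,(1-\eps)z)$ and
\begin{gather*}
L_S=\max_{k\leq S/h}(\xi_k^+-kh),\\
g_k=\max_{(k-1)h\leq s\leq kh}\big(\sqrt2B(s)-(1-\eps)s\big),\qquad A^\pm=\sup_{k\geq1}\big(\phi(\xi_k^\pm)+g_k\big).
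\end{gather*}
The laws of these variables depend on $m$ and $d$ only through $w$. The pair $A^\pm$ is needed only in Section 7.

\begin{lem}\label{oned}
For fixed $S$ and $w\to\infty$ we have, in distribution and with all moments,
$$ L_S\to G_1+\log(1-e^{-S})\qquad\mbox{and}\qquad(A^+,A^-)\to(G_0+G_1,\ G_0+G_2).$$
\end{lem}

\begin{proof}
By \eqref{eq:xi}, $\PP(L_S\leq z)\to\exp(-e^{-z}\int_0^Se^{-s}ds)$ and $\PP(L_S>z)\leq Se^{-z}$. For $0\leq z\leq u^2$ we have $\PP(\xi^+>-z)\geq he^{z/2}$, whence
$$\PP(L_S<-z-S)\leq\exp(-Se^{z/2}/2).$$
For larger $z$ this probability is $0$. Thus all moments of $L_S$ are bounded, and the first claim follows.

The variable $\bar g=\sup_{s\geq0}(\sqrt2B(s)-s/4)$ is exponentially distributed, and $g_k\leq\bar g-(k-1)h/4$. Condition on $B$ and fix $z$. By \eqref{eq:xi}, the probabilities $\PP(\phi(\xi_k^\pm)>z-g_k\mid B)$ are $O(h)$ uniformly in $k$. By dominated convergence their sum tends to $e^{-z}J$, where
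$$ J=\int_0^\infty e^{\sqrt2B(s)-s}\,ds.$$
The second estimate in \eqref{eq:xi} shows that exceedances of both signs at the same $k$ have total probability $O(h^3)$. Hence
$$ \PP(A^+\leq z,\ A^-\leq z'\mid B)\to\exp\big(-J(e^{-z}+e^{-z'})\big).$$
Dufresne's identity \cite{duf} states that $2\int_0^\infty e^{2B(t)-2\mu t}dt$ is the reciprocal of a gamma variable of shape $\mu>0$ and scale $1$. With $\mu=1$ and $s=2t$ it shows that $\log J$ is standard Gumbel. This identifies the limit.

It remains to bound the moments. For $z\geq0$,
$$\PP(A^+>\bar g+z)\leq\sum_{k\geq1}he^{-z-(k-1)h/4}\leq Ce^{-z},$$
while $A^+\geq L_1+\min_{s\leq1}\sqrt2B(s)$. The variable $A^-$ has the same law as $A^+$.
\end{proof}

\section{Proof of the main statement: upper and lower bounds}

\subsection{The upper bound.} We magnify the corner $\one=(1,\dots,1)$. For $\bs\in[0,(d-1)w]^{d-1}$ put $|\bs|=\sum_js_j$ and
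$$ \by(\bs)=\one-\frac{\bs}{(d-1)w},\qquad v(\bs)=\prod_jy_j(\bs),\qquad\Xi_{i,k}^\pm(t,\bs)=u\big(\pm Z_{i,k}(t,\by(\bs))-u\big).$$
The interval $I_k$ becomes $[(k-1)h,kh]$, and \eqref{eq:X} becomes
\begin{equation}\label{eq:sum}
\pm uX(\bx)-du^2=\sum_{i=1}^d\int\Xi^\pm_{i,k_i}(t_i,\bs)\,\tilde\nu_{i,\bx}(d\bs)
\end{equation}
with probability measures $\tilde\nu_{i,\bx}$ on $\prod_{j\neq i}[(k_j-1)h,k_jh]$.

\begin{lem}\label{upper}
Let $\lambda=1/(4(d-1))$. There is a random variable $T$ with $\PP(T>z)\leq C_de^{-z}$ for all $z$ such that, for all slabs $(i,k)$ and all $\bx$,
$$ \sup\Xi^\pm_{i,k}\leq T+\lambda(k-1)h\qquad\mbox{and}\qquad u|X(\bx)|-du^2\leq dT-\lambda\sum_{i=1}^d(k_i-1)h.$$
\end{lem}

\begin{proof}
In each variable $y_j$, the field $Z$ has independent symmetric increments as a process with values in the continuous functions of the remaining variables. Apply L\'evy's inequality $d-1$ times. If $\bq$ satisfies $v=v(\bq)>0$, we get for $r\geq0$
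$$ \PP\Big(\sup_{t,\ \bs\geq\bq}|Z(t,\by(\bs))|>r\Big)\leq2^{d-1}\PP\big(\sqrt v\max|\zeta|>r\big)\leq2^de^{-r^2/(2v)}\leq2^de^{-ur+vw}.$$
The resulting bound holds trivially if $r<0$ or $v=0$. Let $\kappa=1/(2(d-1)^2)$, so that $w(1-v(\bq))\geq\max_jq_j/(d-1)\geq2\kappa|\bq|$. Taking $r=u+z/u$, we obtain for all real $z$
$$ \PP\Big(\sup_{\pm,\ t,\ \bs\geq\bq}\Xi_{i,k}^\pm(t,\bs)>z\Big)\leq2^dhe^{-z-2\kappa|\bq|}.$$
Put $T_{i,k}=\sup_{\pm,t,\bs}(\Xi_{i,k}^\pm(t,\bs)+\kappa|\bs|)$. Rounding $\bs$ down to an integer vector $\bq$ gives
$$ \PP(T_{i,k}>z)\leq\sum_{\bq}2^dhe^{-z+\kappa(|\bq|+d)-2\kappa|\bq|}\leq C_dhe^{-z}.$$
By a union bound, $T=\max_{i,k}(T_{i,k}-\lambda(k-1)h)$ has the required tail, and the first inequality is clear. Since $(d-1)\kappa=2\lambda$, formula \eqref{eq:sum} yields
$$ u|X(\bx)|-du^2\leq\sum_i\Big(T_{i,k_i}-\kappa\sum_{j\neq i}(k_j-1)h\Big)=\sum_i\big(T_{i,k_i}-2\lambda(k_i-1)h\big),$$
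which implies the second one.
\end{proof}

\subsection{The lower bound.} Let $\zeta_1,\dots,\zeta_d$ be independent centered Gaussian processes on $[0,1]$ with covariance $\langle b_x,b_{x'}\rangle$. Each consists of independent copies of $\zeta$, one on every $I_k$. Set
\begin{equation}\label{eq:Y}
Y(\bx)=\sum_{i=1}^d\rho_i(\bx)\zeta_i(x_i).
\end{equation}
We write $V_S^\pm$ for the supremum of $\pm uX-du^2$ over the cubes with all $k_i\leq S/h$.

\begin{lem}\label{lower}
Let $w\geq16$ and $1\leq S\leq w$, and let $L_{S,1},\dots,L_{S,d}$ be independent copies of $L_S$. Then each of $V_S^+$ and $V_S^-$ stochastically dominates
$$ \sum_{i=1}^d\Big(L_{S,i}-\frac Sw\big(2S+|L_{S,i}|\big)\Big).$$
\end{lem}

\begin{proof}
By symmetry it is enough to treat $V_S^+$. By \eqref{eq:ab}, \eqref{eq:cov} and the Cauchy--Schwarz inequality, $Y$ has the same variances as $X$ and covariances at least as large. Slepian's inequality allows us to replace $X$ by $Y$.

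For each $i$ choose $k_i\leq S/h$ and $x_i\in I_{k_i}$ to maximize $\xi_i-k_ih$, where $\xi_i=u(\zeta_i(x_i)-u)$. The maximal values are independent copies $L_{S,i}$ of $L_S$. Put $q_i=\sum_{j\neq i}k_j/m\leq S/w\leq1$. By \eqref{eq:rho}, $0\leq1-\rho_i(\bx)\leq(q_i+q_i^2)/2\leq q_i$. Therefore
$$ u\rho_i(\bx)\zeta_i(x_i)-u^2=\xi_i-(1-\rho_i(\bx))(2w+\xi_i)\geq\xi_i-wq_i-\frac Sw\big(S+|\xi_i|\big).$$
Sum over $i$ and use $\sum_iwq_i=\sum_ik_ih$ and $|\xi_i|\leq|L_{S,i}|+S$.
\end{proof}

\section{Proof of the main statement: the limit}

In this section $d$ is fixed and $m\to\infty$. By Lemmas \ref{oned}, \ref{upper} and \ref{lower}, all moments of $V^\pm$ are bounded. If $V^\pm\neq V_S^\pm$, then Lemma \ref{upper} gives $V^\pm\leq dT-\lambda(S-1)$. Hence
\begin{equation}\label{eq:loc}
\lim_{S\to\infty}\limsup_{m\to\infty}\PP(V^\pm\neq V_S^\pm)=0.
\end{equation}

\subsection{A single slab.} Fix $S\geq1$. We now consider only the at most $dS/h$ slabs with $k\leq S/h$, and only $\bs\in[0,S]^{d-1}$. Dropping the indices $i,k$, put
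$$ R(t,\bs)=u\big(Z(t,\by(\bs))-v(\bs)Z(t,\one)\big).$$
Then
\begin{equation}\label{eq:split}
\Xi^\pm(t,\bs)=v(\bs)\,\Xi^\pm(t,0)-2w(1-v(\bs))\pm R(t,\bs),
\end{equation}
where $v(\bs)\to1$ and $2w(1-v(\bs))\to\sigma^2|\bs|$ uniformly. The process $Z(\cdot,\one)$ is a copy of $\zeta$, so the variables $\xi^\pm_{i,k}=\max_t\Xi_{i,k}^\pm(t,0)$ satisfy \eqref{eq:xi}.

The field $R$ is uncorrelated with $Z(\cdot,\one)$ and hence independent of it. Its covariance is
$$ 4(t\wedge t'-tt')\cdot2w\big(v(\bs\vee\bs')-v(\bs)v(\bs')\big)\ \longrightarrow\ 4(t\wedge t'-tt')\,\sigma^2\sum_j(s_j\wedge s_j').$$
These covariances are bounded and Lipschitz, uniformly in $m$. By the inequalities of Dudley and Borell, the laws of $R$ are tight in the space of continuous functions, and $\|R\|_\infty$ has Gaussian tails uniformly in $m$. In particular, $R(\frac12,\cdot)$ converges in distribution to the function $\bs\mapsto\sigma\sum_jB_j(s_j)$, where the $B_j$ are independent Brownian motions.

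\subsection{Discarding the ordinary slabs.} Let $K>0$. Call a slab \textit{active} for the sign $\pm$ if $\xi^\pm_{i,k}>-K$. Let $V^\pm_{S,K}$ be the supremum of $\pm uX-du^2$ over those cubes counted in $V_S^\pm$ whose $d$ slabs are all active for that sign, with $\sup\emptyset=-\infty$.

Fix $z>0$ and take $m$ so large that $v\geq1/2$. By \eqref{eq:split}, an inactive slab satisfies $\Xi^\pm\leq\xi^\pm/2+\|R\|_\infty$. It can exceed the level $-z$ only if $-2z-2\|R\|_\infty<\xi^\pm\leq-K$. By independence and \eqref{eq:xi}, the probability that this happens for some slab and sign is at most
$$ 2dS\ \EE\Big(e^{2z+2\|R\|_\infty}1_{\{2z+2\|R\|_\infty>K\}}\Big),$$
which tends to $0$ as $K\to\infty$, uniformly in $m$. Outside this event, \eqref{eq:sum} and Lemma \ref{upper} bound $\pm uX-du^2$ by $-z+(d-1)(T+\lambda S)$ on every cube that is counted in $V_S^\pm$ but not in $V_{S,K}^\pm$. If $z$ is large, this bound is below $V^\pm$ with probability close to $1$, uniformly in large $m$. Together with \eqref{eq:loc}, we get
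\begin{equation}\label{eq:trunc}
\lim_{S\to\infty}\limsup_{K\to\infty}\limsup_{m\to\infty}\PP(V^\pm\neq V^\pm_{S,K})=0.
\end{equation}

\subsection{The main contribution.} Fix $S$ and $K$. For each direction $i$ and each sign, record the points
$$ \big(kh,\ \xi_{i,k}^\pm,\ \pm R_{i,k}(\tfrac12,\cdot)\big)$$
of the active slabs. The slabs are independent and identically distributed, $\PP(\xi^\pm>z)/h\to e^{-z}$, and a slab is active for both signs with probability $O(h^4)$. The third entry is independent of $(\xi^+,\xi^-)$. By the Poisson limit theorem, these $2d$ finite point processes converge jointly to independent Poisson processes on $(0,S]\times(-K,\infty)$ with intensity $ds\,e^{-\xi}d\xi$ and independent marks $\bs\mapsto\sigma\sum_{j\neq i}B_j(s_j)$.

It remains to optimize over the local coordinates. Let $0<\eta<1/2$. If $|t-\frac12|\geq\eta$, then $\var Z(t,\one)\leq1-4\eta^2$, so Borell's inequality gives
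$$ \PP\Big(\sup_{|t-1/2|\geq\eta}|Z(t,\one)|>u-1\Big)\leq\exp\Big(-\frac{(u-C)^2}{2-8\eta^2}\Big)=o(h).$$
We may therefore choose $\eta_m\to0$ so slowly that, with probability tending to $1$, we have $\Xi_{i,k}^\pm(t,0)\leq-u$ for all our slabs and all $|t-\frac12|\geq\eta_m$. Put
$$ \widehat\Xi^\pm_{i,k}(\bs)=\xi_{i,k}^\pm-\sigma^2|\bs|\pm R_{i,k}(\tfrac12,\bs).$$
The number of active slabs and their values $\xi^\pm_{i,k}$ are tight. Given these, their fields $R_{i,k}$ are independent copies of $R$, and so they are tight as continuous functions. From \eqref{eq:split} we draw two conclusions for an active slab. Here $o_\PP(1)$ denotes an error that tends to $0$ in probability, uniformly in $t$, $\bs$ and the active slab.
\begin{itemize}
\item If $|t-\frac12|\geq\eta_m$, then $\Xi^\pm(t,\bs)\leq-u/2+\|R\|_\infty\leq\min\widehat\Xi^\pm$ with probability tending to $1$.
\item If $|t-\frac12|<\eta_m$, then $\Xi^\pm(t,\bs)\leq\widehat\Xi^\pm(\bs)+o_\PP(1)$. The maximizer $t^*$ of $\Xi^\pm(\cdot,0)$ lies in this range with probability tending to $1$, and $\Xi^\pm(t^*,\bs)=\widehat\Xi^\pm(\bs)+o_\PP(1)$.
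\end{itemize}
Since $t^*$ does not depend on $\bs$, all $d$ terms in \eqref{eq:sum} can be optimized at once. The measure $\tilde\nu_{i,\bx}$ is supported within distance $h$ of $(k_jh)_{j\neq i}$ in each coordinate. Consequently,
$$ V_{S,K}^\pm=\max_{\bk}\ \sum_{i=1}^d\widehat\Xi^\pm_{i,k_i}\big((k_jh)_{j\neq i}\big)+o_\PP(1),$$
where the maximum runs over the cubes with $d$ active slabs.

This maximum is a continuous function, with values in $[-\infty,\infty)$, of the finite point configurations above. Thus $(V^+_{S,K},V^-_{S,K})$ converges in distribution to two independent copies of the supremum \eqref{eq:M} restricted to points with $s_p\leq S$ and $\xi_p>-K$. These restricted suprema increase to $M_d$ as $K,S\to\infty$. By \eqref{eq:trunc} and the usual approximation theorem \cite[Theorem 3.2]{bill}, the pair $(V^+,V^-)$ converges in distribution to two independent copies of $M_d$.

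The moments of $V^\pm$ are bounded, so $M_d$ is finite and $V\to\Lambda_d$ with all moments. Lemma \ref{inv} transfers the convergence in distribution and of moments to $V_N$. The formulas for the mean and variance now follow from $dw/\log N\to1$ and the identities
\begin{equation}\label{eq:back}
N^{1+\frac1d}\big(\EE D_N^*(\Pset)\big)^2=\frac{d^2}{2}\Big(w+\frac{\EE V_N}{d}+\frac{(\EE V_N)^2}{4d^2w}\Big),\qquad\var D_N^*(\Pset)=\frac{\var V_N}{8wN^{1+\frac1d}}.
\end{equation}

\subsection{The tail of the limit.} It suffices to show that $\PP(M_d>z)$ is asymptotic to $z^{d-1}e^{-z}/(d-1)!$. For $z\geq dl$ let
$$ \Psi(z,l)=\int_{\{\xi_1,\dots,\xi_d>l,\ \sum\xi_i>z\}}e^{-\sum\xi_i}\,d\xi=e^{-z}\sum_{j=0}^{d-1}\frac{(z-dl)^j}{j!}.$$
Both $\Psi(z,\sqrt z)$ and $\Psi(z,-\sqrt z)$ have the desired asymptotics.

Letting $m\to\infty$ and then $S\to\infty$ in Lemma \ref{lower}, we see that $M_d$ stochastically dominates $G_1+\dots+G_d$. On $(\sqrt z,\infty)$ the Gumbel density is at least $(1-o(1))e^{-\xi}$. Hence
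$$\PP(M_d>z)\geq(1-o(1))\Psi(z,\sqrt z).$$

For the upper bound, let $\Theta_i$ be the $i$-th summand in \eqref{eq:M}. We compute the expected number of tuples with $\sum\Theta_i>z$ and all $\Theta_i>-\sqrt z$ by integrating against the intensities and substituting $\Theta_i$ for $\xi_i$. As $(d-1)\sigma^2/2=1$, the result is
$$ \Psi(z,-\sqrt z)\int_{(0,\infty)^d}\prod_i\prod_{j\neq i}\EE e^{\sigma B(s_j)-\sigma^2s_j}\,ds=\Psi(z,-\sqrt z)\int_{(0,\infty)^d}e^{-\sum s_j}\,ds=\Psi(z,-\sqrt z).$$
To handle the other tuples, define for $p\in\Pi_i$
$$ T_p=\xi_p+\sum_{j\neq i}\sup_{s\geq0}\Big(\sigma B_{p,j}(s)-\frac34\sigma^2s\Big),\qquad T_i^*=\sup_{p\in\Pi_i}\Big(T_p-\frac{s_p}4\Big).$$
Each supremum over $s$ is exponential with rate $3/2$, so its exponential has mean $3$. It follows that $\PP(T_i^*>y)\leq4\cdot3^{d-1}e^{-y}$. The $T_i^*$ are independent, and $\Theta_i\leq T_{p_i}-\frac{\sigma^2}4\sum_{j\neq i}s_{p_j}$. If, say, $\Theta_1\leq-\sqrt z$, then averaging the two bounds for $\Theta_1$ gives
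$$ \sum_i\Theta_i\leq-\frac{\sqrt z}2+\frac12T_{p_1}+\sum_{i\geq2}T_{p_i}-\frac14\sum_js_{p_j}\leq-\frac{\sqrt z}2+\sum_i(T_i^*)_+.$$
Each $(T_i^*)_+$ is stochastically dominated by a constant plus a standard exponential variable. The right-hand side therefore exceeds $z$ with probability at most $C_dz^{d-1}e^{-z-\sqrt z/2}$, which is negligible. This proves Theorem \ref{main}. \qed

\section{Remarks and Comments}

\subsection{The size of the fluctuations.} Let $\bx$ be the center of the cube containing $\one$. By \eqref{eq:rho} and Lemma \ref{decomp}, the error $\Delta(\bx)/N$ of this single box has variance $(1+o(1))d/(4N^{1+1/d})$ as $m/d\to\infty$. By Theorem \ref{unif}, the supremum over all boxes has a variance that is smaller by a factor of order at least $\log(m/d)$. Theorem \ref{main} shows that this gain has the right order for fixed $d$.

\subsection{The range of the results.} The constant $C$ in Theorem \ref{unif} has not been computed, and we claim nothing new for bounded $m/d$. The error in Lemma \ref{inv} is polynomially small in $m$, but several later approximations improve only with $w$. The formulas should not be expected to be numerically accurate on small grids.

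\section{Proof of Theorem \ref{unif}}

In this section $w$ exceeds an absolute constant, and $o(1)$ refers to $w\to\infty$, uniformly in $d\geq2$. With $\eps=w^{-1/4}$ as before, let
$$ \Nset=\Big\{\bx\in[0,1]^d:\sum_j(1-x_j)\leq\eps\Big\},\qquad U=u\sup_{\Nset}|X|-du^2,\qquad U'=u\sup_{[0,1]^d\setminus\Nset}|X|-du^2.$$
Then $V=\max(U,U')$. We write $\delta_i=\sum_{j\neq i}(1-x_j)$, so that $\rho_i^2\leq e^{-\delta_i}$ by \eqref{eq:rho}.

\subsection{Boxes far from the corner.} If $\sum_j(1-x_j)=\eps$, then
$$\sum_ie^{-\delta_i}\leq d-(d-1)\eps/2\leq d(1-\eps/4).$$
By monotonicity, $\var X\leq d(1-\eps/4)$ outside $\Nset$. Apply \eqref{eq:cover} with $\eta=d/(mw)$, and choose a point outside $\Nset$ from each covering set that has one. Since $m/d\leq we^w$, the logarithm of twice the number of these points is at most $d(w+2\log w+4)$. The usual bound for a finite Gaussian maximum and \eqref{eq:mod} give
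$$ \EE U'\leq ud\sqrt{2(1-\eps/4)(w+2\log w+4)}+Cud-du^2\leq-\frac15dw^{3/4}.$$
Now use
$$ 0\leq V-U\leq(U'+d\sqrt w)_++(-U-d\sqrt w)_+.$$
By Borell's inequality, the first term has second moment at most $4dwe^{-d\sqrt w/144}=o(1)$.

The cubes with all $k_i\leq1/h$ lie in $\Nset$, because $d/(mh)\leq2/w\leq\eps$. So by Lemma \ref{lower}, $-U$ is stochastically dominated by $\sum_i(2|L_{1,i}|+1)$. The summands are independent and have bounded second moments. In particular, $\EE U\geq-Cd$. The term $(-U-d\sqrt w)_+$ has mean at most $d\,\EE(2|L_1|+1-\sqrt w)_+=o(1)d$. Once $\sqrt w\geq\EE(2|L_1|+1)$, its second moment is at most the variance of the dominating sum, which is at most $Cd$. Thus
\begin{equation}\label{eq:far}
\EE(V-U)=o(1)d\qquad\mbox{and}\qquad\EE(V-U)^2\leq Cd.
\end{equation}

\subsection{The expectation.} We separate the two factors in \eqref{eq:cov}, as in the proof of Chevet's inequality (see \cite{lt}). Let $Y$ be as in \eqref{eq:Y}. For signs $\theta,\theta'$, formulas \eqref{eq:ab}, \eqref{eq:rho} and \eqref{eq:cov} give
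\begin{align*}
&\var\big(\theta X(\bx)-\theta'X(\bx')\big)-\var\big(\theta Y(\bx)-\theta'Y(\bx')\big)\\
&\qquad=2\theta\theta'\sum_i\langle b_{x_i},b_{x_i'}\rangle\big(\rho_i(\bx)\rho_i(\bx')-\langle f_i(\bx),f_i(\bx')\rangle\big)\\
&\qquad\leq\sum_i\|f_i(\bx)-f_i(\bx')\|^2\leq(d-1)\sum_j|x_j-x_j'|.
\end{align*}
Put $s_j=(d-1)w(1-x_j)\in[(k_j-1)h,k_jh]$, and take Brownian motions $B_1,\dots,B_d$, independent of each other and of $Y$. We have shown that the increments of $\theta uX(\bx)-du^2$ are dominated by those of
$$ \widetilde Y(\theta,\bx)=\theta uY(\bx)-du^2+\sum_j\sqrt2B_j(s_j).$$
On $\Nset$, the estimates \eqref{eq:rho} give $\rho_i^2\geq1-\eps-h/w$ and $\rho_i\leq e^{-\delta_i/2}$, and hence
$$1-\eps\leq\rho_i\leq1-(1-\eps)\delta_i/2.$$
Form the variables $\xi^\pm_{i,k}$, $g_{i,k}$, $\bar g_i$ and $A_i^\pm$ of Section 3.4 from $\zeta_i$ and $B_i$, adding independent bridges for $k>m$. Since $\sum_iw\delta_i=\sum_is_i$, we get for $\bx\in\Nset$
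\begin{equation}\label{eq:decouple}
\widetilde Y(\pm1,\bx)=\sum_i\Big(\rho_iu\big(\pm\zeta_i(x_i)-u\big)-2w(1-\rho_i)+\sqrt2B_i(s_i)\Big)\leq\sum_i\big(\phi(\xi^\pm_{i,k_i})+g_{i,k_i}\big).
\end{equation}
The differences $A_i^+-A_i^-$ are independent and centered. By the Sudakov--Fernique inequality and Lemma \ref{oned},
$$ \EE U\leq\EE\max\Big(\sum_iA_i^+,\sum_iA_i^-\Big)\leq d\,\EE A^++\frac12\sqrt{d\,\EE(A^+-A^-)^2}=d\Big(2\gamma+\frac{\pi}{\sqrt{12d}}+o(1)\Big).$$
In the other direction, Lemmas \ref{oned} and \ref{lower} give $\EE V/d\geq\gamma+\log(1-e^{-S})-o(1)$ for every fixed $S\geq1$. Together with \eqref{eq:far} and Lemma \ref{inv}, this proves \eqref{eq:window}. Since $\gamma>1/2$ and $2\gamma+\pi/\sqrt{24}<1.8$, the bounds for $\EE D_N^*(\Pset)$ follow from \eqref{eq:back}.

\subsection{The variance.} We use the hypercontractive method of Talagrand and Chatterjee; see \cite{chat}. Let $\bg,\bg^r$ be standard Gaussian vectors with correlation $r\in[0,1]$. For a Lipschitz function $F$ and a Borel set $E$,
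\begin{equation}\label{eq:hyper}
\var F(\bg)=\int_0^1\EE\langle\nabla F(\bg),\nabla F(\bg^r)\rangle\,dr,\qquad\PP(\bg\in E,\ \bg^r\in E)\leq\PP(\bg\in E)^{\frac2{1+r}}.
\end{equation}

Choose a finite set $\Tset\subset\{\pm1\}\times\Nset$ such that $U_\Tset=\max_\Tset(\theta uX(\bx)-du^2)$ satisfies $\EE(U-U_\Tset)^2\leq1$. To each $\tau=(\theta,\bx)\in\Tset$ assign a cube $\bk(\tau)$ containing $\bx$. Represent $\theta X(\bx)$ as $\langle\mathbf v_\tau,\bg\rangle$. By \eqref{eq:cov},
$$\langle\mathbf v_\tau,\mathbf v_{\tau'}\rangle\leq\#\{i:k_i(\tau)=k_i(\tau')\}.$$
Let $\tau^*$ be the maximizer, with ties broken by a fixed order, and put $p_{i,k}=\PP(k_i(\tau^*)=k)$. The gradient of $U_\Tset$ is $u\mathbf v_{\tau^*}$ almost everywhere, so \eqref{eq:hyper} gives
$$ \var U_\Tset\leq2w\int_0^1\sum_{i,k}p_{i,k}^{2/(1+r)}\,dr.$$
The sets $\mathcal H_i=\{k:p_{i,k}>e^{-w/2}\}$ are deterministic and have at most $e^{w/2}$ elements. For $k\notin\mathcal H_i$ we have $p_{i,k}^{2/(1+r)}\leq p_{i,k}e^{-w(1-r)/4}$. With $H(\tau)=\#\{i:k_i(\tau)\in\mathcal H_i\}$, it follows that
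\begin{equation}\label{eq:varU}
\var U_\Tset\leq8d+2w\,\EE H(\tau^*).
\end{equation}

To bound the last term, add the deterministic function $wH/4$ to both processes in the Sudakov--Fernique comparison. By \eqref{eq:decouple} and $g_{i,k}\leq\bar g_i$,
$$ \EE U_\Tset+\frac w4\EE H(\tau^*)\leq\sum_i\EE\max\Big(A_i^+,\ A_i^-,\ \bar g_i+\frac w4+\max_{\pm,\ k\in\mathcal H_i}\phi(\xi^\pm_{i,k})\Big).$$
Let $z\geq0$. Since $\eps\leq1/2$, the inequality $w/4+\phi(\xi)>z$ implies $\xi>z-w/2$. Hence
$$ \PP\Big(\frac w4+\max_{\pm,\ k\in\mathcal H_i}\phi(\xi^\pm_{i,k})>z\Big)\leq2e^{w/2}\cdot he^{-z+w/2}=2e^{-z}.$$
Together with Lemma \ref{oned}, this shows that every term of the sum is at most $C$. As $\EE U_\Tset\geq-Cd$, we obtain $w\,\EE H(\tau^*)\leq Cd$.

Now \eqref{eq:varU} gives $\var U_\Tset\leq Cd$. The choice of $\Tset$ and \eqref{eq:far} then give $\var V\leq Cd$. Since $|\EE V|\leq Cd$, Lemma \ref{inv} with $q=1,2$ yields $\var V_N\leq Cd$, and \eqref{eq:back} completes the proof. \qed

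\end{document}
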